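# The size of least favourable subfamilies in composite quantum hypothesis testing and a Carathéodory problem for operator geometric means

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a distribution on a finite set is tested against a compact family of i.i.d. alternatives, one member of the family determines the Stein exponent. This is known to fail for quantum states, and we ask how many members are needed to approximate the exponent. For $d$-dimensional states of bounded condition number, a net of $e^{O(d^2)}$ members gives any fixed accuracy. We show that the order $d^2$ cannot be improved. For every $\eta\in(0,1)$ and all large $d$, we construct a state and a finite alternative, with condition numbers bounded in terms of $\eta$, such that every subfamily of at most $e^{c(\eta)d^2}$ states has Stein exponent at least $1-\eta$ times the worst-case pairwise relative entropy. The exponent of the whole family is at most $\eta$ times that value. We apply this to the operator sets $\mathcal C(\mathcal R)$ of Frenkel, Mosonyi, Vrana and Weiner, which contain the values of all tensor multiplicative means obeying the arithmetic-geometric mean inequality. For spectra in a fixed interval $[1,K]$, $K>1$, and any fixed, sufficiently small accuracy, their approximate Carathéodory number is $e^{\Theta(d^2)}$, compared with $O(\log d)$ for commuting operators.

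## I. MOTIVATION AND OVERVIEW

### A. Quantum state discrimination

Suppose that $n$ copies of a $d$-dimensional system are all in a known state $\varrho$, or are all in the same unknown state $\sigma$ from a compact set $\mathcal A$. A test $0\le T\le I$ on $(\mathbb C^d)^{\otimes n}$, whose outcome $T$ stands for the first possibility, has the error probabilities
$$
\alpha_n(T):=\operatorname{Tr}\varrho^{\otimes n}(I-T),\qquad
\beta_n(T):=\max_{\sigma\in\mathcal A}\operatorname{Tr}\sigma^{\otimes n}T .
$$
The *Stein exponent* of the problem is
$$
\operatorname{st}(\varrho\|\mathcal A):=\sup\Big\{\liminf_{n\to\infty}-\tfrac1n\log\beta_n(T_n):\ \alpha_n(T_n)\to0\Big\}.
$$
For $\mathcal A=\{\sigma\}$ it equals the relative entropy $D(\varrho\|\sigma)=\operatorname{Tr}\varrho(\log\varrho-\log\sigma)$ [11, 14]. Removing alternatives makes the problem easier, so
$$
\operatorname{st}(\varrho\|\mathcal A)\le\operatorname{st}(\varrho\|\mathcal A')\le\min_{\sigma\in\mathcal A'}D(\varrho\|\sigma)
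\tag{I.1}
$$
for every finite subfamily $\mathcal A'\subseteq\mathcal A$. Subfamilies are always taken to be non-empty.

If all the states commute, a suitable one-element subfamily gives equality in (I.1). In general, the exponent is a regularized relative entropy [2] (see also [12]), and it can be smaller than $\min_{\sigma\in\mathcal A}D(\varrho\|\sigma)$ [2], even when $|\mathcal A|=2$ [13]. Hayashi and Fang [10] computed it for a thermal state $\varrho$ when $\mathcal A$ is an orbit of the unitaries that are diagonal in the energy eigenbasis.

In these examples the gap is caused by few states. For instance, an orbit of the diagonal unitaries has at most $d$ parameters, and at bounded condition number it is approximated by $e^{O(d)}$ of its members. This raises the following question.

*How large must a subfamily be in order to be nearly as hard to test against as the whole family?*

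We are not aware of an earlier lower bound for this size that grows with the dimension.

### B. Operator geometric means

Geometric means of the alternatives were used to bound composite error exponents in [7, 13]. Frenkel, Mosonyi, Vrana and Weiner [8] studied the set of all operators that can be used in this way. For a compact set $\mathcal R$ of positive semi-definite operators, it is
$$
\mathcal C(\mathcal R):=\Big\{C\ge0:\ \operatorname{Tr}C^{\otimes n}T\le\max_{A\in\mathcal R}\operatorname{Tr}A^{\otimes n}T\ \text{ for all }n\in\mathbb N,\ T\ge0\Big\}.
$$
The simplest resulting bound is
$$
e^{-r}\varrho\in\mathcal C(\mathcal A)\ \Longrightarrow\ 1-\alpha_n(T)\le e^{nr}\beta_n(T)\ \text{ for all }n,T\ \Longrightarrow\ \operatorname{st}(\varrho\|\mathcal A)\le r.
\tag{I.2}
$$

Every tensor multiplicative mean that satisfies the arithmetic-geometric mean inequality maps tuples from $\mathcal R$ into $\mathcal C(\mathcal R)$. By [8], $\mathcal C(\mathcal R)$ consists of the positive operators below a weighted Kubo–Ando geometric mean when $|\mathcal R|=2$, and of those below an ordinary weighted geometric mean when $\mathcal R$ is commutative. For more variables, Roy [16] has described the monotone, unitarily covariant means that respect direct sums and tensor products as limits of complex interpolation on a circle.

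These results describe the means of a given list of inputs. Our question is how long the list has to be. Since $\mathcal R\mapsto\mathcal C(\mathcal R)$ is a hull operation, this is a problem of Carathéodory type. For $K>1$ and $\varepsilon>0$, let $\operatorname{car}(d,K,\varepsilon)$ be the least $m$ with the following property:

> For every compact set $\mathcal R$ of operators $I\le A\le KI$ on $\mathbb C^d$ and every $C\in\mathcal C(\mathcal R)$, there is $\mathcal R'\subseteq\mathcal R$ with $|\mathcal R'|\le m$ and $e^{-\varepsilon}C\in\mathcal C(\mathcal R')$.

The subset may depend on $C$, and any element of $\mathcal C(\mathcal R')$ is allowed, however it is obtained. For convex combinations [1, 15], and for barycentres under curvature assumptions [4], random sampling gives bounds with little or no dependence on the dimension. One might expect the same here.

### C. Overview of results

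Our main result is that the gap between the composite and the pairwise exponent can be almost the whole pairwise exponent, while no subfamily of size $e^{cd^2}$ shows more than a small fraction of it.

**Theorem I.1.** For every $\eta\in(0,1)$ there are $K>1$, $R>0$, $c>0$ and $d_0$ with the following property. For every $d\ge d_0$ there exist a state $\varrho$ and a finite set $\mathcal A$ of states on $\mathbb C^d$, all with spectrum in $[1/(Kd),K/d]$, such that:

(i) every subfamily $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\le e^{cd^2}$ satisfies
$$
(1-\eta)R\le\operatorname{st}(\varrho\|\mathcal A')\le\min_{\sigma\in\mathcal A'}D(\varrho\|\sigma)\le(1+\eta)R;
$$

(ii) $e^{-\eta R}\varrho\in\mathcal C(\mathcal A)$, and hence $\operatorname{st}(\varrho\|\mathcal A)\le\eta R$.

Thus, at a type II error rate strictly between $\eta R$ and $(1-\eta)R$, the type I error can be made to vanish against each of these subfamilies. Against $\mathcal A$, it tends to $1$ exponentially fast. The order $d^2$ is optimal, by a covering argument (Proposition III.2).

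The same construction determines the growth of the Carathéodory number, even for operators arbitrarily close to the identity.

**Theorem I.2.** For every $K>1$ there are $\varepsilon_0,c>0$ and $d_0$ such that
$$
e^{cd^2}\le\operatorname{car}(d,K,\varepsilon)\le(1+2K/\varepsilon)^{d^2},\qquad 0<\varepsilon\le\varepsilon_0,\quad d\ge d_0 .
$$

For commutative $\mathcal R$, on the other hand, $O(\log d)$ elements suffice (Proposition III.1).

The alternative $\mathcal A$ is indexed by the leaves of a tree whose depth is proportional to $d^2$. Each step down the tree chooses a phase and writes it into a coordinate that depends on all the earlier choices. Averaging out the phases one at a time, by subharmonicity, gives (ii). A small set of leaves branches only rarely along each path. In Section IV we use this to construct a polynomial that is close to $1$ in a Gaussian norm and vanishes to high order at all the selected leaves. Section V turns such polynomials into tests, and Section VI proves the two theorems.

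Several ingredients come from elsewhere. The encoding is a random tree code in the spirit of Schulman [17], and our density condition on suffixes is modelled on the list decoding of Braverman and Efremenko [5]. We also use the heavy–light decomposition [18], Hardy martingales [9], and polynomial error reduction as in [6]. Projecting the support of the null hypothesis into a spectral subspace of the alternative is a device from [3]. Our use of Schur–Weyl duality is similar to that in [8].

## II. PRELIMINARIES

Logarithms are natural unless a base is shown, and $[k]:=\{1,\dots,k\}$. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. The binary entropy is denoted by $h_2$.

It follows from the definition that $0\le C'\le C\in\mathcal C(\mathcal R)$ implies $C'\in\mathcal C(\mathcal R)$, and that
$$
\mathcal C(S\mathcal RS^*)=S\,\mathcal C(\mathcal R)S^*\qquad\text{for invertible }S.
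\tag{II.1}
$$

A polynomial *vanishes to order at least $\mu$* at a point if every monomial in its Taylor expansion there has degree at least $\mu$. For $\lambda>0$, the *Fock norm* of $f(y)=\sum_{\mathbf j}f_{\mathbf j}y^{\mathbf j}$ is given, in multi-index notation, by
$$
\|f\|_{F,\lambda}^2:=\sum_{\mathbf j}|f_{\mathbf j}|^2\,\mathbf j!\,\lambda^{-|\mathbf j|}.
$$
This is the $L^2$-norm for the probability density proportional to $e^{-\lambda\|y\|^2}$. It is multiplicative on polynomials in disjoint sets of variables, and it does not change when a variable is multiplied by a phase.

The next three lemmas use standard arguments, which we give in Appendix A.

**Lemma II.1.** Every permutation-invariant operator $M$ on $(\mathbb C^d)^{\otimes n}$ satisfies
$$
\|M\|_1\le(n+1)^{d^2/2}\max_{U\text{ unitary}}|\operatorname{Tr}MU^{\otimes n}|.
$$

**Lemma II.2.** Suppose that the entries of a random $h\times h$ matrix $\Xi$, read row by row, are complex martingale differences of modulus at most $1$. Then $\|\Xi\|\le10\sqrt h$ with probability at least $1-e^{-h}$.

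**Lemma II.3.** For states $\varrho_0,\varrho_1$, a finite set $\mathcal A$ of states, and $0<\tau\le1/4$,
$$
\operatorname{st}\big((1-\tau)\varrho_0+\tau\varrho_1\,\big\|\,\mathcal A\big)\ge(1-2\tau)\operatorname{st}(\varrho_0\|\mathcal A)-h_2(2\tau).
$$

## III. CLASSICAL CASE AND THE GENERAL UPPER BOUND

**Proposition III.1.** Let $\mathcal R$ be a compact commutative set of operators $I\le A\le KI$ on $\mathbb C^d$, and let $C\in\mathcal C(\mathcal R)$ and $\varepsilon>0$. Then $e^{-\varepsilon}C\in\mathcal C(\mathcal R')$ for some $\mathcal R'\subseteq\mathcal R$ with at most
$$
m:=\Big\lfloor\frac{(\log K)^2\log d}{2\varepsilon^2}\Big\rfloor+1
$$
elements.

*Proof.* By [8, Theorem III.6], for compact commutative $\mathcal R$, an operator $C\ge0$ belongs to $\mathcal C(\mathcal R)$ if and only if $C\le\exp\int\log A\,d\nu(A)$ for some probability measure $\nu$ on $\mathcal R$.

Draw $A_1,\dots,A_m$ independently from such a $\nu$, and work in a common eigenbasis. By Hoeffding's inequality, a given diagonal entry of $\frac1m\sum_j\log A_j$ falls more than $\varepsilon$ below its mean with probability at most $e^{-2m\varepsilon^2/(\log K)^2}<1/d$. Hence some sample satisfies $e^{-\varepsilon}C\le\exp(\frac1m\sum_j\log A_j)$. Apply the quoted theorem to this sample. ∎

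**Proposition III.2.** Every compact set $\mathcal R$ of operators $I\le A\le KI$ on $\mathbb C^d$ has a subset $\mathcal R'$ with at most $(1+2K/\varepsilon)^{d^2}$ elements such that $e^{-\varepsilon}\mathcal C(\mathcal R)\subseteq\mathcal C(\mathcal R')$.

Likewise, every compact set $\mathcal A$ of states with spectra in $[1/(Kd),K/d]$ has a subfamily $\mathcal A'$ with at most $(1+2K^2/\varepsilon)^{d^2}$ elements such that $\operatorname{st}(\varrho\|\mathcal A')\le\operatorname{st}(\varrho\|\mathcal A)+\varepsilon$ for all $\varrho$.

*Proof.* Let $\mathcal R'$ be a maximal $\varepsilon$-separated subset in the operator norm. Comparing volumes in the $d^2$-dimensional real space of self-adjoint operators gives the bound on its size. For each $A\in\mathcal R$ there is $A'\in\mathcal R'$ with $A\le A'+\varepsilon I\le e^\varepsilon A'$. Thus
$$
\max_{A\in\mathcal R}\operatorname{Tr}A^{\otimes n}T\le e^{n\varepsilon}\max_{A'\in\mathcal R'}\operatorname{Tr}A'^{\otimes n}T,\qquad T\ge0 .
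$$
This proves the first assertion. The second follows from the same inequality for $\mathcal R=Kd\,\mathcal A$. ∎

## IV. POLYNOMIALS VANISHING ON SMALL SETS OF CODEWORDS

Let $\Omega$ be the set of $q$-th roots of unity, $q\ge2$, and let $L\in\mathbb N$. A *vertex* is a non-empty word $v$ over $\Omega$ of length $|v|\le L$, and a *leaf* is a word of length $L$. We write $v|k$ for the prefix of length $k$ and $\omega_v$ for the last letter. Deleting the last letter gives the *parent* $v^-$, which may be empty.

A set of vertices is *closed* if it contains all non-empty prefixes of its elements. The smallest closed set containing $\Gamma$ is denoted by $\overline\Gamma$.

A *colouring* $\chi$ assigns an element of $[b]$ to every word of length less than $L$, including the empty word. It determines the *position*
$$
\operatorname{pos}(v):=(|v|,\chi(v^-))\in[L]\times[b]
$$
of each vertex. We call the first coordinate of a position its *level*. The *codeword* of a leaf $u$ is
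$$
x(u):=\sum_{k=1}^L\omega_{u|k}\,e_{\operatorname{pos}(u|k)}\in\mathbb C^{[L]\times[b]},\qquad\|x(u)\|^2=L .
$$

**Proposition IV.1.** For every $\vartheta\in(0,1/4)$ there are $\lambda>0$ and $\Delta\in\mathbb N$ such that for every $q\ge2$ there are $b\in\mathbb N$ and $c_1>0$ with the following property. For every $L$ there is a colouring for which every non-empty set $\mathcal L$ of at most $e^{c_1L}$ leaves admits a polynomial $f$ on $\mathbb C^{[L]\times[b]}$ such that:

(a) $\deg f\le\Delta L$;

(b) $\|f-1\|_{F,\lambda}\le8^{-1/\vartheta}$;

(c) $f$ vanishes to order at least $(1-3\vartheta)\lambda L$ at $x(u)$ for every $u\in\mathcal L$.

It will be important that $\lambda$ and $\Delta$ do not depend on $q$. The proof needs three lemmas.

**Lemma IV.2.** For $\vartheta,\kappa\in(0,1)$ there are $\lambda>0$, an integer $W\ge(1-\vartheta)\lambda$, and a polynomial $\varphi$ in one variable such that $\varphi(0)=0$, $\|\varphi\|_{F,\lambda}\le\kappa$, and $\varphi-1$ vanishes to order at least $W$ at $1$.

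*Proof.* Let $W:=\lceil(1-\vartheta)\lambda\rceil$. In the Hilbert space of entire functions of finite Fock norm, let $\mathcal V$ be the subspace of functions vanishing to order at least $W$ at $1$. The unitary $g(t)\mapsto e^{-\lambda t-\lambda/2}g(t+1)$ maps $\mathcal V$ onto the closed span of the $t^k$ with $k\ge W$. Applying it to the constant $1$ gives
$$
\operatorname{dist}(1,\mathcal V)^2=\sum_{k<W}e^{-\lambda}\frac{\lambda^k}{k!}.
$$
This tends to $0$ as $\lambda\to\infty$, by Chebyshev's inequality for the Poisson distribution.

Since $\mathcal V$ is closed and has finite codimension, the polynomials in $\mathcal V$ are dense in it. For large $\lambda$ we therefore find a polynomial $g\in\mathcal V$ with $\|g-1\|_{F,\lambda}\le\kappa/2$. Then $|g(0)|\ge1/2$ and $\|g-g(0)\|_{F,\lambda}\le\kappa/2$, so $\varphi:=1-g/g(0)$ has the required properties. ∎

**Lemma IV.3.** Give the vertices weights $w_v\ge0$ such that the children of each word have total weight at most $1/3$. Then
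$$
\sum_{U\text{ closed}}\ \prod_{v\in U}w_v\le2 .
$$

*Proof.* The sum factorizes as $\prod_{|v|=1}(1+w_vZ_v)$, where $Z_v$ is the corresponding sum for the tree below $v$. By induction on the depth, it is at most $\prod_{|v|=1}(1+2w_v)\le e^{2/3}<2$. ∎

**Lemma IV.4.** Let $W\in\mathbb N$, $\zeta>0$, and let $b\ge W(36q)^{1/\zeta}$ be an integer. For every $L$ there is a colouring with the following property. If $U$ is closed, and $\Pi$ is a set of parents of elements of $U$ in which words of any one length have at most $W$ colours, then
$$
\big|\{(|v|,\chi(v)):v\in\Pi\}\big|\ge|\Pi|-\zeta|U| .
$$

*Proof.* Choose the colours independently and uniformly, and fix an ordering of the words. Call $v\in\Pi$ a repetition if an earlier element of $\Pi$ has the same length and colour.

Fix $\Pi'\subseteq\Pi$. The probability that $\Pi$ has at most $W$ colours for each length, and that all elements of $\Pi'$ are repetitions, is at most $(W/b)^{|\Pi'|}$. Indeed, when the colours in $\Pi$ are revealed in order, each element of $\Pi'$ must receive one of the first $W$ distinct colours already seen for its length.

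By Lemma IV.3 with $w_v=1/(3q)$, there are at most $2(3q)^k$ closed sets of size $k$. Each allows at most $3^k$ pairs $(\Pi,\Pi')$. A failure requires more than $\zeta k$ repetitions, so its probability is at most
$$
\sum_{k\ge1}2(9q)^k(W/b)^{\zeta k}\le\sum_{k\ge1}2\cdot4^{-k}<1 .\qquad∎
$$

*Proof of Proposition IV.1.* Put $\kappa:=\frac14\,192^{-1/\vartheta}$, take $\lambda,W,\varphi$ from Lemma IV.2, and let $\Delta:=2W\deg\varphi$. Given $q$, let
$$
B:=\max_{\Omega'\subseteq\Omega}\Big\|\prod_{\omega\in\Omega'}\varphi(\bar\omega t)\Big\|_{F,\lambda}\ge1 .
$$
Choose $\Lambda\ge\max\{4,\log_2q\}$ so large that $(B/\kappa^2)^{2/\Lambda}\le2$. Take $b$ and the colouring from Lemma IV.4 with $\zeta:=\vartheta/\Lambda$, and put $c_1:=\vartheta(\log2)/\Lambda$. Fix $\mathcal L$ as in the statement.

*Step 1: chains.* Among the children of each word, choose one that is a prefix of the largest number of elements of $\mathcal L$. Call it *heavy* and the other children *light*. Passing to a light child at least halves this number, so each $u\in\mathcal L$ has at most $\log_2|\mathcal L|\le\vartheta L/\Lambda$ light prefixes.

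Give heavy vertices the cost $\vartheta$ and light vertices the cost $\vartheta+\Lambda$. The prefixes of any $u\in\mathcal L$ then have total cost at most $2\vartheta L$.

A *chain ending at a vertex $v$* is a set $\Theta$ of non-empty prefixes of $v$ such that
$$
\big|\{v'\in\Theta:|v'|>j\}\big|\ge\sum_{k=j+1}^{|v|}\operatorname{cost}(v|k),\qquad0\le j<|v| .
\tag{IV.1}
$$
In particular, $v\in\Theta$. Chains have two properties.

(C1) *If $u\in\mathcal L$, $S\subseteq[L]$ and $|S|\ge2\vartheta L$, then $\{u|k:k\in S\}$ contains a chain.*

Indeed, the function $l\mapsto|S\cap[l]|-\sum_{k\le l}\operatorname{cost}(u|k)$ is zero at $l=0$ and non-negative at $l=L$. Its largest maximizer $l$ is therefore positive. By maximality, $\{u|k:k\in S,\ k\le l\}$ is a chain ending at $u|l$.

(C2) *If $\Gamma$ is a union of chains, then $\overline\Gamma$ has at most $|\Gamma|/\vartheta$ elements, and at most $|\Gamma|/\Lambda$ of them are light.*

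To see this, add the chains one at a time. A chain ending at $v$ adds to the closure the vertices $v|k$ with $j<k\le|v|$, for some $j\le|v|$. By (IV.1), their total cost is at most the number of them that belong to $\Gamma$. Hence $\overline\Gamma$ has total cost at most $|\Gamma|$.

*Step 2: the polynomial.* Consider the multilinear polynomial
$$
P\big((t_v)_v\big)=\sum_\Gamma a(\Gamma)\prod_{v\in\Gamma}t_v
$$
whose value at the indicator vector of a set of vertices is $0$ if the set contains a chain, and $1$ otherwise. Möbius inversion gives
$$
a(\Gamma)=\sum_{\Gamma'\subseteq\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}P(\mathbf 1_{\Gamma'}),
$$
so $a(\emptyset)=1$ and $|a(\Gamma)|\le2^{|\Gamma|}$. If some $v\in\Gamma$ lies in no chain contained in $\Gamma$, the terms cancel in pairs. Thus $a(\Gamma)=0$ unless $\Gamma$ is a union of chains.

If $V$ contains a chain, then $P$ becomes the zero polynomial on substituting $t_v=1$ for all $v\in V$. Consequently,
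$$
\sum_{V'\subseteq V}a(\Gamma\cup V')=0\qquad\text{whenever }\Gamma\cap V=\emptyset .
\tag{IV.2}
$$

Call $\Gamma$ *narrow* if its elements occupy at most $W$ positions on each level. For narrow $\Gamma$, let
$$
f_\Gamma(y):=\prod_{(\pi,\omega)\in\{(\operatorname{pos}(v),\,\omega_v)\,:\,v\in\Gamma\}}\varphi(\bar\omega y_\pi),
$$
where each distinct pair is used once. For all other $\Gamma$, let $f_\Gamma:=0$. We claim that
$$
f:=\sum_\Gamma a(\Gamma)f_\Gamma
$$
satisfies (a)–(c). The term with $\Gamma=\emptyset$ is the constant $1$.

*Step 3: degree and norm.* Let $\Gamma$ be a narrow union of chains with $M\ge1$ elements, occupying $M-r$ positions. Let $\Pi$ be its set of parents. Each word has only one heavy child, so $|\Pi|\ge M-M/\Lambda$ by (C2). Lemma IV.4 with $U=\overline\Gamma$ now gives
$$
r\le\frac M\Lambda+\frac{\zeta M}\vartheta=\frac{2M}\Lambda\le\frac M2 .
$$
Since $M-r\le WL$, we get $M\le2WL$. Hence $\deg f_\Gamma\le\Delta L$, which proves (a).

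At most $r$ positions are occupied by more than one element of $\Gamma$, and at least $M-2r$ by exactly one. Multiplicativity of the Fock norm yields
$$
\|f_\Gamma\|_{F,\lambda}\le\kappa^{M-2r}B^r\le(2\kappa)^M .
$$

To count the sets $\Gamma$, apply Lemma IV.3 with weight $1/6$ for heavy vertices and $1/(6q)$ for light ones. By (C2), the closure of an $M$-element union of chains has weight at least
$$
6^{-M/\vartheta}q^{-M/\Lambda}\ge6^{-M/\vartheta}2^{-M}.
$$
There are therefore at most $2^{M+1}6^{M/\vartheta}$ such closures, each with at most $2^{M/\vartheta}$ subsets. It follows that
$$
\sum_{|\Gamma|=M}|a(\Gamma)|\le8^M12^{M/\vartheta}\le24^{M/\vartheta}.
$$
As $2\kappa\cdot24^{1/\vartheta}=\frac12\,8^{-1/\vartheta}$, summing over $M\ge1$ proves (b).

*Step 4: order of vanishing.* Fix $u\in\mathcal L$. Let $\mathfrak m_k$ be the ideal generated by the coordinates of $y-x(u)$ on level $k$. For $v=u|k$ and every $\Gamma$,
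$$
f_{\Gamma\cup\{v\}}\equiv f_\Gamma\pmod{\mathfrak m_k^W}.
\tag{IV.3}
$$
There are three cases.

- If $\Gamma\cup\{v\}$ is narrow, adding $v$ either changes nothing or multiplies $f_\Gamma$ by $\varphi(\bar\omega_vy_{\operatorname{pos}(v)})$. This factor is $1$ modulo $\mathfrak m_k^W$.
- If $\Gamma$ is not narrow, both sides are zero.
- Otherwise, the left side is zero, and $\Gamma$ occupies $W$ positions on level $k$, all different from $\operatorname{pos}(v)$. The coordinates of $x(u)$ at these positions are zero. Since $\varphi(0)=0$, we have $f_\Gamma\in\mathfrak m_k^W$.

Let $S\subseteq[L]$ with $|S|\ge2\vartheta L$, and put $V:=\{u|k:k\in S\}$. By (C1), (IV.2) and (IV.3),
$$
f\equiv\sum_{\Gamma\cap V=\emptyset}\Big(\sum_{V'\subseteq V}a(\Gamma\cup V')\Big)f_\Gamma=0\qquad\text{modulo }\sum_{k\in S}\mathfrak m_k^W .
$$
So every monomial in the Taylor expansion of $f$ at $x(u)$ has degree at least $W$ on some level in $S$. Since $S$ was arbitrary, the monomial has degree less than $W$ on fewer than $2\vartheta L$ levels. Its total degree is at least $(1-2\vartheta)LW\ge(1-3\vartheta)\lambda L$, which proves (c). ∎

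## V. FROM POLYNOMIALS TO TESTS

Write $\mathbb C^d=\mathbb C^p\oplus\mathbb C^{p'}$, and let $J$ be the inclusion of the first summand. Put
$$
\varrho_0:=\tfrac1pJJ^*,\qquad\ell(g):=\tfrac1p\operatorname{Tr}J^*g\quad\text{for }d\times p\text{ matrices }g .
$$
For a matrix $Y$ with $p$ columns, let $\|Y\|_{\rm av}:=p^{-1/2}\|Y\|_2$.

**Lemma V.1.** Let $G_1,\dots,G_m$ be $d\times d$ matrices, and let $\sigma_i\le G_iG_i^*/p$ be states. Let $a,C>0$ and $r\in\mathbb R$. Suppose that for every $n$ there is a homogeneous polynomial $F_n$ of degree $n$ on the $d\times p$ matrices such that
$$
|F_n(V)-\ell(V)^n|\le Ce^{-an},\qquad|F_n(G_iV)|\le Ce^{-nr/2}
$$
for all $i$ and all $V$ with $\|V\|\le1$. Then $\operatorname{st}(\varrho_0\|\{\sigma_1,\dots,\sigma_m\})\ge r$.

*Proof.* There is a permutation-invariant operator $M_n$ with $F_n(XJ)=\operatorname{Tr}M_nX^{\otimes n}$ for all $d\times d$ matrices $X$. Also, $\ell(XJ)^n=\operatorname{Tr}\varrho_0^{\otimes n}X^{\otimes n}$. With $C_n:=C(n+1)^{d^2/2}$, Lemma II.1 gives
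$$
\|M_n-\varrho_0^{\otimes n}\|_1\le C_ne^{-an},\qquad\|M_nG_i^{\otimes n}\|_1\le C_ne^{-nr/2}.
$$
Let $H_n$ be the block row $(G_1^{\otimes n},\dots,G_m^{\otimes n})$, and let $S_n:=H_nH_n^*=\sum_i(G_iG_i^*)^{\otimes n}$. Then
$$
\|M_nS_n^{1/2}\|_1=\|M_nH_n\|_1\le mC_ne^{-nr/2}.
$$
Fix $r'<r$, and let $Q_n$ be the spectral projection of $S_n$ for $[0,e^{-nr'}]$. We obtain
$$
\operatorname{Tr}\varrho_0^{\otimes n}(I-Q_n)\le C_ne^{-an}+e^{nr'/2}\|M_nS_n^{1/2}\|_1\longrightarrow0 .
$$

Let $T_n$ be the projection onto the range of $Q_nJ^{\otimes n}$. It has rank at most $p^n$, and it satisfies $T_n\le Q_n$ and $T_nJ^{\otimes n}=Q_nJ^{\otimes n}$. Hence its type I error equals that of $Q_n$, while
$$
\operatorname{Tr}\sigma_i^{\otimes n}T_n\le p^{-n}\operatorname{Tr}S_nT_n\le e^{-nr'} .\qquad∎
$$

We now introduce the alternative states. Fix $\gamma\ge1$ and $\delta>0$ such that
$$
\delta_1:=\delta\sqrt{2(100+\gamma^2)}<1 .
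$$
For a $p'\times p$ matrix $Z$, define
$$
G(Z):=\begin{pmatrix}I&0\\ \delta Z&\gamma\delta I\end{pmatrix},\qquad A(Z):=G(Z)G(Z)^*,\qquad\sigma(Z):=\frac{A(Z)}{\operatorname{Tr}A(Z)} .
$$
Since $\operatorname{Tr}A(Z)\ge p$, we have $\sigma(Z)\le A(Z)/p$.

**Proposition V.2.** Let $\mathcal Z$ be a finite non-empty set of $p'\times p$ matrices with $\|Z\|_{\rm av}=1$ and $\|Z\|\le10$, and let $\vartheta\in(0,1/4)$. Let $\Phi(t,Y)$ be a homogeneous polynomial of degree $N\ge1$ in a scalar $t$ and a $p'\times p$ matrix $Y$. Assume that
$$
|\Phi(t,Y)-t^N|\le8^{-1/\vartheta}\big(|t|^2+\|Y\|_{\rm av}^2\big)^{N/2},
\tag{V.1}
$$
and that $\Phi(1,\cdot)$ vanishes to order at least $\mu>0$ at $\delta Z$ for every $Z\in\mathcal Z$. Then
$$
\operatorname{st}\big(\varrho_0\,\|\,\{\sigma(Z):Z\in\mathcal Z\}\big)\ge r:=(1-\vartheta)\frac\mu N\log\frac1{\delta_1^2}-2\delta^2-\frac4N .
$$

*Proof.* For a $d\times p$ matrix $g$ with lower block $Y$, let $F(g):=\Phi(\ell(g),Y)$. Let $V$ be a contraction with upper block $X$ and lower block $Y$, and put $t:=\ell(V)$. Then
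$$
\|X-tI\|_{\rm av}^2+\|Y\|_{\rm av}^2=\|V\|_{\rm av}^2-|t|^2\le1-|t|^2 .
\tag{V.2}
$$
In particular, (V.1) gives
$$
|F(V)-\ell(V)^N|\le8^{-1/\vartheta},\qquad|F(V)|\le2 .
\tag{V.3}
$$

Let $Z\in\mathcal Z$. The matrix $G(Z)V$ has upper block $X$ and lower block $\delta(tZ+H)$, where $H:=Z(X-tI)+\gamma Y$. By (V.2) and the Cauchy–Schwarz inequality,
$$
\|H\|_{\rm av}^2\le(100+\gamma^2)(1-|t|^2).
$$
Assume first that $t\ne0$. By homogeneity, the polynomial $z\mapsto\Phi(t,\delta(tZ+zH))$ vanishes to order at least $\mu$ at $0$. For $|z|=1/\delta_1$,
$$
|t|^2+\|\delta(tZ+zH)\|_{\rm av}^2\le|t|^2+2\delta^2+\frac{2\delta^2}{\delta_1^2}\|H\|_{\rm av}^2\le1+2\delta^2 .
$$
The Schwarz lemma and (V.1) now give, at $z=1$,
$$
|F(G(Z)V)|\le B_0\,\delta_1^\mu,\qquad B_0:=2(1+2\delta^2)^{N/2}.
\tag{V.4}
$$
This extends to $t=0$ by continuity.

For $n\in\mathbb N$, let $j:=\lfloor n/N\rfloor$ and
$$
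F_n:=\ell^{\,n-Nj}\sum_{0\le i\le\vartheta j}\binom ji(\ell^N-F)^iF^{j-i}.
$$
If the sum ran over all $i\le j$, the result would be $\ell^n$. Thus (V.3) gives
$$
|F_n(V)-\ell(V)^n|\le2^j\cdot8^{-j}\cdot2^j=2^{-j}.
$$
At $G(Z)V$ we have $|\ell|\le1$ and $|\ell^N-F|\le2B_0$. So (V.4) gives
$$
|F_n(G(Z)V)|\le\big(3B_0\,\delta_1^{(1-\vartheta)\mu}\big)^j\le e^{-Njr/2}.
$$
Lemma V.1 completes the proof. ∎

## VI. LOWER BOUNDS ON THE SIZE OF SUBFAMILIES

The following statement contains Theorem I.1.

**Theorem VI.1.** For every $\eta\in(0,1)$ and $\gamma\ge1$, the conclusion of Theorem I.1 holds, with constants depending on $\eta$ and $\gamma$, together with the following property:

(iii) there is an invertible $S$ such that $I\le S\sigma S^*\le(1+10/\gamma)^4I$ for all $\sigma\in\mathcal A$.

*Proof.* Put $\vartheta:=\eta/10$, and take $\lambda,\Delta$ from Proposition IV.1. Let $\delta>0$ satisfy $\delta_1<1$ and $\delta^2(\Delta+1)\le\vartheta\lambda$. Its value will be fixed in Step 5, in terms of $\eta$ and $\gamma$ only. Set
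$$
R:=\delta^2\log(1/\delta^2),\qquad q:=\lceil126/\delta^2\rceil,
$$
and take $b,c_1$ from Proposition IV.1. For large $d$, let
$$
h:=\lfloor d/(2b)\rfloor,\qquad L:=h^2,\qquad p:=bh,\qquad p':=d-p .
$$
Then $p\le p'\le2p$, and $c_1L\ge cd^2$ with $c:=c_1/(9b^2)$. Fix the colouring given by Proposition IV.1. Below, the constants in $O(\cdot)$ depend only on $\gamma$.

*Step 1: the family.* For $y\in\mathbb C^{[L]\times[b]}$ and $j\in[b]$, let $E_j(y)$ be the $h\times h$ matrix whose entries, read row by row, are
$$
h^{-1/2}\sum_{l=1}^be^{2\pi ijl/b}\,y_{k,l},\qquad k=1,\dots,L .
$$
Let $E(y)$ be the $p'\times p$ matrix obtained by appending zero rows to $\bigoplus_jE_j(y)$. Parseval's identity gives $\|E(y)\|_{\rm av}^2=\|y\|^2/L$. Projecting orthogonally onto the range of $E$ and then inverting gives a linear left inverse $E^+$ with
$$
\|E^+(Y)\|^2\le L\|Y\|_{\rm av}^2 .
\tag{VI.1}
$$

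For a leaf $u$, put $Z_u:=E(x(u))$, so that $\|Z_u\|_{\rm av}=1$. Call $u$ *good* if $\|Z_u\|\le10$, and define
$$
\mathcal A:=\{\sigma(Z_u):u\text{ good}\}.
$$
All the $A(Z_u)$ have the same trace $\nu p$, where
$$
1\le\nu=1+\delta^2+\gamma^2\delta^2p'/p\le1+3\gamma^2\delta^2 .
$$

We will use the identity
$$
G(Z')=G(Z)\begin{pmatrix}I&0\\(Z'-Z)/\gamma&I\end{pmatrix}.
\tag{VI.2}
$$
The last factor and its inverse have norm at most $1+\|Z'-Z\|/\gamma$. For good $u$, it follows that
$$
(1+10/\gamma)^{-2}A(0)\le A(Z_u)\le(1+10/\gamma)^2A(0),\qquad A(0)=I\oplus\gamma^2\delta^2I .
$$
This proves (iii), with $S$ a multiple of $A(0)^{-1/2}$. It also shows that the states in $\mathcal A$ have spectra in $[1/(K_1d),K_1/d]$, where $K_1$ depends only on $\delta$ and $\gamma$.

*Step 2: the whole family.* Let $z_1,\dots,z_L$ be independent and uniform on the unit circle, and let $\omega_k\in\Omega$ be nearest to $z_k$. Consider the random leaf $u:=(\omega_1,\dots,\omega_L)$ and the random vector
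$$
y:=\sum_{k=1}^Lz_k\,e_{\operatorname{pos}(u|k)} .
$$
The position $\operatorname{pos}(u|k)$ depends only on $z_1,\dots,z_{k-1}$. Both $\omega_k$ and $z_k-\omega_k$ have mean zero, and $|z_k-\omega_k|\le\pi/q$. Hence Lemma II.2 applies to $\sqrt h\,E_j(x(u))$ and to $(q/\pi)\sqrt h\,E_j(y-x(u))$ for every $j$. With probability at least $1-2be^{-h}$,
$$
u\text{ is good}\qquad\text{and}\qquad\|E(y)-Z_u\|\le10\pi/q .
$$
In particular, $\mathcal A$ is non-empty for large $d$. We always have $\|E(y)\|\le\sqrt h$. So the expected operator norm distance from $E(y)$ to $\{Z_{u'}:u'\text{ good}\}$ is at most
$$
10\pi/q+2be^{-h}(\sqrt h+10)\le\delta^2/2
\tag{VI.3}
$$
for large $d$.

Fix $n$ and a non-zero $T\ge0$, and put
$$
\psi(Z):=\tfrac1n\log\operatorname{Tr}A(Z)^{\otimes n}T=\tfrac1n\log\big\|T^{1/2}G(Z)^{\otimes n}\big\|_2^2 .
$$
Since $G(Z)$ is holomorphic in $Z$, the function $\psi$ is subharmonic on every complex line. Applying the sub-mean value inequality successively in $z_L,z_{L-1},\dots,z_1$ gives $\psi(0)\le\mathbb E\,\psi(E(y))$.

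By (VI.2), $A(Z')\le(1+\|Z'-Z\|)^2A(Z)$, and so $\psi(Z')\le\psi(Z)+2\|Z'-Z\|$. Together with (VI.3), this gives
$$
\psi(0)\le\max_{u'\text{ good}}\psi(Z_{u'})+\delta^2 .
$$
As $n$ and $T$ were arbitrary, $e^{-\delta^2}A(0)/(\nu p)\in\mathcal C(\mathcal A)$. Therefore
$$
e^{-4\gamma^2\delta^2}A(0)/p\in\mathcal C(\mathcal A).
\tag{VI.4}
$$

*Step 3: small subfamilies.* Let $\mathcal A'=\{\sigma(Z_u):u\in\mathcal L\}$, where $\mathcal L$ is a non-empty set of at most $e^{cd^2}$ good leaves. Take $f$ from Proposition IV.1, and define
$$
N:=\lceil\lambda L/\delta^2\rceil+\Delta L,\qquad\Phi(t,Y):=t^Nf\Big(\frac{E^+(Y)}{\delta t}\Big).
$$
By (a), $\Phi$ is a homogeneous polynomial of degree $N$. By (c), $\Phi(1,\cdot)$ vanishes to order at least $\mu:=(1-3\vartheta)\lambda L$ at $\delta Z_u$ for each $u\in\mathcal L$.

The Cauchy–Schwarz inequality, the multinomial theorem and (VI.1) give
$$
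|\Phi(t,Y)-t^N|^2\le\|f-1\|_{F,\lambda}^2\sum_{k=0}^{\Delta L}\frac{(\lambda L/\delta^2)^k}{k!}\,|t|^{2(N-k)}\|Y\|_{\rm av}^{2k}.
$$
For $k\le\Delta L$ we have $(\lambda L/\delta^2)^k/k!\le(N-k)^k/k!\le\binom Nk$. So (b) implies (V.1), and Proposition V.2 applies.

Our assumption on $\delta$ gives $N\le(1+\vartheta)\lambda L/\delta^2$, whence $\mu/N\ge(1-4\vartheta)\delta^2$. Also, $4/N\le\delta^2$ for large $d$. Thus
$$
\operatorname{st}(\varrho_0\|\mathcal A')\ge(1-5\vartheta)\,\delta^2\log\frac1{\delta_1^2}-3\delta^2=\Big(1-\frac\eta2\Big)R-O(\delta^2).
\tag{VI.5}
$$

*Step 4: single states.* Let $u$ be good, and let $s_1,\dots,s_p\in[0,10]$ be the singular values of $Z_u$, so that $\frac1p\sum_is_i^2=1$. In suitable orthonormal bases of the two summands, $A(Z_u)$ is the direct sum of a multiple of the identity on $p'-p$ dimensions and the matrices
$$
A_i=\begin{pmatrix}1&\delta s_i\\ \delta s_i&\delta^2(s_i^2+\gamma^2)\end{pmatrix}.
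$$
The determinant of $A_i$ is $\gamma^2\delta^2$, and its eigenvalues are
$$
a_+=1+\delta^2s_i^2+O(\delta^4),\qquad a_-=\gamma^2\delta^2\big(1+O(\delta^2)\big).
$$
The first basis vector has weight $(a_+-1)/(a_+-a_-)=\delta^2s_i^2+O(\delta^4)$ in the eigenspace of $a_-$. Hence $-(\log A_i)_{11}=s_i^2R+O(\delta^2)$, and
$$
D(\varrho_0\|\sigma(Z_u))=\log\nu-\frac1p\sum_{i=1}^p(\log A_i)_{11}=R+O(\delta^2).
\tag{VI.6}
$$

*Step 5: the parameters and the null hypothesis.* Since $\delta^2/R\to0$ as $\delta\to0$, we can fix $\delta$ so that $4\gamma^2\delta^2\le\eta R$, the bound (VI.5) is at least $(1-3\eta/4)R$, and (VI.6) is at most $(1+\eta/2)R$.

Next, choose $0<\tau\le\delta^2$, independently of $d$, such that
$$
(1-2\tau)(1-3\eta/4)R-h_2(2\tau)\ge(1-\eta)R,\qquad\tau\log K_1\le\eta R/2 .
$$
Define
$$
\varrho:=(1-\tau)\varrho_0+\tau I/d .
$$
Its spectrum lies in $[\tau/d,3/d]$, so we may take $K:=\max\{K_1,3,1/\tau\}$.

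Lemma II.3 gives the first inequality in (i), and (I.1) gives the second. The third follows from convexity of the relative entropy and $D(I/d\,\|\sigma)\le\log K_1$. Finally, $\varrho\le A(0)/p$, so (VI.4) and (I.2) give (ii). ∎

*Proof of Theorem I.2.* The upper bound is Proposition III.2. For the lower bound, choose $\gamma\ge1$ with $(1+10/\gamma)^4\le K$, and apply Theorem VI.1 with $\eta=1/4$. Put
$$
\mathcal R:=S\mathcal AS^*,\qquad C:=e^{-R/4}S\varrho S^*,\qquad\varepsilon_0:=R/4 .
$$
The elements of $\mathcal R$ lie between $I$ and $KI$, and $C\in\mathcal C(\mathcal R)$ by (ii) and (II.1).

Suppose that $e^{-\varepsilon}C\in\mathcal C(S\mathcal A'S^*)$ for some $\mathcal A'\subseteq\mathcal A$ and $\varepsilon\le\varepsilon_0$. Then (II.1) and (I.2) give $\operatorname{st}(\varrho\|\mathcal A')\le R/2<3R/4$. By (i), $|\mathcal A'|>e^{cd^2}$. ∎

## VII. CONCLUSION

In the worst case, a composite quantum hypothesis of bounded condition number can be reduced to a nearly least favourable subfamily only at the size $e^{\Theta(d^2)}$ of a net. Below a threshold of this order, all subfamilies may nearly obey the classical pairwise formula while the full exponent is an arbitrarily small fraction of it. The same examples limit the geometric mean method: no valid upper bound on the Stein exponent that uses only $\varrho$ and at most $e^{cd^2}$ of the alternatives can come close to the true value.

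We have not optimized the constants, and the values of $c$ and $\varepsilon_0$ from the proof are small. The dependence of $\operatorname{car}(d,K,\varepsilon)$ on $\varepsilon$ is left open. In particular, we do not know whether its logarithm has order $d^2\log(1/\varepsilon)$ for small $\varepsilon$, or whether $\varepsilon_0$ can be taken to grow without bound with $K$.

## APPENDIX A: PROOFS OF LEMMAS II.1–II.3

*Proof of Lemma II.1.* By Schur–Weyl duality, $M=\bigoplus_iM_i\otimes I_{k_i}$ and $U^{\otimes n}=\bigoplus_i\pi_i(U)\otimes I_{k_i}$, where the $\pi_i$ are inequivalent irreducible representations of dimensions $d_i$. Schur orthogonality gives
$$
\int|\operatorname{Tr}MU^{\otimes n}|^2\,dU=\sum_i\frac{k_i^2\|M_i\|_2^2}{d_i}.
$$
Therefore
$$
\|M\|_1\le\sum_ik_i\sqrt{d_i}\,\|M_i\|_2\le\Big(\sum_id_i^2\Big)^{1/2}\max_U|\operatorname{Tr}MU^{\otimes n}| .
$$
The sum $\sum_id_i^2$ is the dimension of the space of permutation-invariant operators, which is $\binom{n+d^2-1}{n}\le(n+1)^{d^2}$. ∎

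*Proof of Lemma II.2.* The unit sphere of $\mathbb C^h$ has a $1/4$-net of at most $9^{2h}$ points, and $\|\Xi\|\le2\max\operatorname{Re}\langle x,\Xi y\rangle$, where $x,y$ range over the net. For fixed $x,y$, this real part is a sum of martingale differences bounded by $|x_i||y_j|$, and these bounds have sum of squares $1$. By Azuma's inequality, it exceeds $5\sqrt h$ with probability at most $e^{-25h/2}$. Finally, $9^{4h}e^{-25h/2}\le e^{-h}$. ∎

*Proof of Lemma II.3.* Let $r<\operatorname{st}(\varrho_0\|\mathcal A)$. Choose tests $T_k$ whose type I errors $a_k$ under $\varrho_0$ tend to zero and whose type II errors are at most $e^{-kr}$ for large $k$.

Given $n$, put $k:=n-\lfloor2\tau n\rfloor$. For each $k$-element set $S\subseteq[n]$, let $T_S$ be $T_k$ acting on the factors in $S$. Let $B:=\sum_ST_S$, and let $Q$ be the spectral projection of $B$ for $[1/n,\infty)$. Since $Q\le nB$,
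$$
\beta_n(Q)\le n\binom nke^{-kr}\le n\,e^{nh_2(2\tau)-kr}.
$$

Expand $((1-\tau)\varrho_0+\tau\varrho_1)^{\otimes n}$ as a mixture of product states. Apart from a total weight tending to zero, each of these states $\xi$ has marginal $\varrho_0^{\otimes k}$ on some $S$. Using $T_S^2\le T_S\le B$, we get
$$
\|(I-Q)\xi^{1/2}\|_2\le\|(I-Q)T_S\|+\|(I-T_S)\xi^{1/2}\|_2\le n^{-1/2}+a_k^{1/2}.
$$
Thus the type I error of $Q$ tends to zero. Letting $r$ increase to $\operatorname{st}(\varrho_0\|\mathcal A)$ proves the lemma. ∎
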